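# TOTALLY CONVEX FUNCTIONS, OSGOOD'S CONDITION AND BREGMAN ITERATIONS FOR LINEAR EQUATIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration $f'(y^{k+1})=f'(y^k)-\alpha_k(Ly^k-b)$ of Butnariu and Resmerita for a solvable equation $Lx=b$. Here $L$ is a bounded linear monotone operator from a reflexive Banach space into its dual, and its asymmetry is measured by a modulus $\omega_L$. Suppose that $f$ is totally convex, with standard smoothness and growth properties, and that the steps are bounded, are not summable and satisfy a descent inequality. We prove that, if $\int_0^1ds/\omega_L(s)=\infty$, then the iterates converge in norm to the Bregman projection of $y^0$ onto the solution set. No weaker bound on $\omega_L$ guarantees even weak convergence, already in Hilbert space with $f'$ close to the identity. Finally, in every $L^p[0,1]$ with $1<p<\infty$, $p\neq2$, and for $f=\frac12\|\cdot\|^2$, we construct an inverse strongly monotone linear operator and an initial point for which norm convergence fails for all nonsummable steps in $(0,1]$.

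2020 Mathematics Subject Classification: 47J25, 47H05, 65J10, 46B20.

Keywords: Bregman distance, total convexity, inverse-monotone operator, angle-bounded operator, Landweber iteration, mirror descent, Osgood condition.

## 1 Introduction

Let $X$ be a real reflexive Banach space and let $f:X\to\mathbb R$ be a differentiable convex function, with Bregman distance
$$D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle .$$
The function $f$ is *totally convex at $x$* if $\inf\{D_f(y,x):\|y-x\|=t\}>0$ for every $t>0$. Butnariu and Resmerita [9] used such functions to solve equations $Ax=0$, where $A:X\to X^*$. In the absence of constraints their method is
$$y^{k+1}=f^{*\prime}\big(f'(y^k)-\alpha_kAy^k\big),\tag{1}$$
with a constant step $\alpha_k=\alpha$. Here $f^*$ is the Fenchel conjugate of $f$. They call $A$ *inverse-monotone relative to $f$* with constant $\alpha$ if there is a point $z$, necessarily a solution, such that
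$$\big\langle Ay,\;f^{*\prime}(f'(y)-\alpha Ay)-z\big\rangle\ge0,\qquad\forall y\in X.\tag{2}$$
For such operators, if they are sequentially weakly continuous, Theorem 5.5 of [9] asserts that the weak accumulation points of (1) are solutions. Weak convergence of the whole sequence is obtained when the solution is unique.

The model for (1) is Landweber's method [16] for linear equations, about which much more is known. Let $Ax=Lx-b$, where $L$ is bounded, linear and *$\beta$-inverse strongly monotone*, that is,
$$\langle Lu,u\rangle\ge\beta\|Lu\|_*^2,\qquad\forall u\in X .$$
If $X$ is a Hilbert space, $f=\frac12\|\cdot\|^2$ and $\alpha<2\beta$, then (1) converges in norm to the solution nearest to $y^0$, provided that solutions exist (see [2]). No symmetry of $L$ is needed. We ask how much of this survives when $f$ is not quadratic.

The norm convergence theorems known to us for general $f$ and linear ill-posed equations concern gradients of residual functionals. For Hilbert space data this means that $L=T^*T$ is symmetric. See Schöpfer, Louis and Schuster [19], Jin and Wang [15] and, for recent work on Landweber's method in Banach spaces, [18]. For nonsymmetric operators, convergence has been proved under additional assumptions, such as weak sequential continuity of $f'$ or uniform monotonicity (see [8], [14]). The familiar counterexamples to norm convergence, such as those of [13] and [6], involve nonlinear operators.

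The answer depends on the *modulus of asymmetry*
$$\omega_L(s)=\sup\big\{\langle Lu,v\rangle:\ \|u\|\le1,\ \|v\|\le1,\ \langle Lu,u\rangle+\langle Lv,v\rangle\le s\big\}.\tag{3}$$
It is $O(s)$ for symmetric monotone operators and $O(\sqrt s)$ for inverse strongly monotone ones. The dividing line is Osgood's condition
$$\int_0^1\frac{ds}{\omega_L(s)}=\infty .\tag{4}$$

Our results are the following. Theorem 3.1 shows that (4) implies norm convergence of (1) to the Bregman projection of $y^0$ onto the solution set. It applies to every $f$ satisfying Assumption 1 below and to all nonsummable steps which are admissible in the sense of Subsection 2.3. Theorem 4.2 shows that every concave majorant of $\omega_L$ which violates (4) allows an example without weak convergence. That example satisfies the hypotheses of [9, Theorem 5.5], so uniqueness of the solution cannot be dropped there even for linear operators. Theorem 5.4 shows that norm convergence also fails for the usual function $f=\frac12\|\cdot\|^2$ in every reflexive $L^p[0,1]$ with $p\ne2$, and that reducing the steps does not restore it.

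## 2 Linear Monotone Operators and Admissible Steps

**2.1** Throughout the paper $f$ is subject to the following requirements.

**Assumption 1.** *The convex function $f:X\to\mathbb R$ is Fréchet differentiable, totally convex at each point, bounded on bounded sets and coercive, in the sense that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.*

By duality, $f^*$ is coercive and bounded on bounded sets. The map $f'$ is a bijection of $X$ onto $X^*$, and $f^*$ is Fréchet differentiable by [9, Proposition 2.7]. Hence $f^{*\prime}=(f')^{-1}$ is norm continuous and bounded on bounded sets. We shall use the identity
$$D_f(z,y)=f(z)+f^*(f'(y))-\langle f'(y),z\rangle.\tag{5}$$
Assumption 1 holds for $\frac12\|\cdot\|^2$ in $L^p$, $1<p<\infty$. It also holds for this function in any reflexive space after a suitable renorming (see [22] and [9, Section 3]).

**2.2** Let $L:X\to X^*$ be a nonzero bounded linear operator with $\langle Lu,u\rangle\ge0$ for all $u$. We put $Ax=Lx-b$ and suppose that $S=\{x:Lx=b\}$ is nonempty.

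The formula $|u|_L=\langle Lu,u\rangle^{1/2}$ defines a seminorm. If $|v|_L=0$, then $\langle Lu,v\rangle+\langle Lv,u\rangle=0$ for all $u$, by the Cauchy–Schwarz inequality. Thus $Lv=0$ if and only if $v$ annihilates the range of $L$. By reflexivity,
$$(\ker L)^\perp=\overline{\operatorname{ran}L}.$$
Consequently, the Bregman projection $\Pi_S^f(y^0)$, which is the minimizer of $D_f(\cdot,y^0)$ over $S$, is the unique $z\in S$ such that
$$f'(y^0)-f'(z)\in\overline{\operatorname{ran}L}.\tag{6}$$

The function $\omega_L$ is nondecreasing and positive on $(0,\infty)$. Scaling $u$ and $v$ in (3) shows that $\omega_L(s)/s$ is nonincreasing. Therefore $\omega_L$ is within a factor $2$ of a concave function.

The operator $L$ is *angle-bounded* (cf. [3]) if $\langle Lu,v\rangle\le K|u|_L|v|_L$ for some $K$ and all $u,v$. Such an operator is inverse strongly monotone and has $\omega_L(s)\le Ks/2$, so it satisfies (4). Condition (4) also allows moduli of order $s\log(1/s)$.

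**2.3** For $z\in S$, the number $\langle Ay,y-z\rangle=|y-z|_L^2$ does not depend on the choice of $z$. From (1) and (5) one gets
$$D_f(z,y^{k+1})=D_f(z,y^k)-\alpha_k|y^k-z|_L^2+D_f(y^k,y^{k+1}).\tag{7}$$
We call the steps $\alpha_k>0$ *admissible* if they are bounded and, for some $\kappa>0$,
$$D_f(y^k,y^{k+1})\le(1-\kappa)\,\alpha_k|y^k-z|_L^2,\qquad\forall k.\tag{8}$$
The next statement collects standard sufficient conditions. The symmetry hypothesis in (ii) is the one used in [5].

**Proposition.** (i) *Suppose that $D_f(x,y)\ge\frac\sigma2\|x-y\|^2$ for all $x,y$, where $\sigma>0$, and that $L$ is $\beta$-inverse strongly monotone. Then steps with $\sup_k\alpha_k<2\beta\sigma$ are admissible, and (2) holds for $0<\alpha\le\beta\sigma$.*

(ii) *If (2) holds and $D_f(x,y)\le KD_f(y,x)$ for some $K$ and all $x,y$, then the constant step $\alpha$ is admissible.*

**Proof:** Let $y^+=f^{*\prime}(f'(y)-\alpha Ay)$ and $r=\|y-y^+\|$. Then
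$$D_f(y,y^+)+D_f(y^+,y)=\alpha\langle Ay,y-y^+\rangle.\tag{9}$$
In case (i) this gives
$$D_f(y,y^+)\le\alpha\|Ay\|_*r-\frac\sigma2r^2\le\frac{\alpha^2}{2\sigma}\|Ay\|_*^2\le\frac{\alpha^2}{2\beta\sigma}|y-z|_L^2 .$$
It also gives $r\le\alpha\|Ay\|_*/\sigma$, whence $\langle Ay,y^+-z\rangle\ge(\beta-\alpha/\sigma)\|Ay\|_*^2$.

In case (ii), (2) and (9) imply $(1+K^{-1})D_f(y,y^+)\le\alpha|y-z|_L^2$. □

## 3 Norm Convergence under Osgood's Condition

**3.1** As in the analyses of Landweber's method in [11], [15] and [19], we write $f'(y^k)$ as a sum of residuals. Instead of estimating its terms separately, we estimate their mean. The tool for this is Hardy's inequality with weights [12, Chapter IX]: for $p_i>0$ and $c_i\ge0$,
$$\sum_kp_k\left(\frac{\sum_{i\le k}p_ic_i}{\sum_{i\le k}p_i}\right)^2\le4\sum_kp_kc_k^2.\tag{10}$$

**Theorem.** *Let $f$ satisfy Assumption 1, and let $L$ and $b$ be as in Subsection 2.2. Suppose that (4) holds, that the steps are admissible and that $\sum_k\alpha_k=\infty$. Then the sequence (1) converges in norm to $\Pi_S^f(y^0)$.*

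**Proof:** Let $z=\Pi_S^f(y^0)$ and $e_k=y^k-z$. By (7) and (8), $D_f(z,y^k)$ decreases to some $\delta\ge0$, and
$$\sum_k\alpha_k|e_k|_L^2<\infty.\tag{11}$$
By (5) and the coercivity of $f^*$, the sequence $\{f'(y^k)\}$ is bounded. Hence $\{e_k\}$ is bounded too.

Suppose that $\delta>0$. By (6) we can write $f'(y^0)-f'(z)=Lw+r$, where $\|r\|_*\sup_k\|e_k\|\le\delta/2$. Put
$$t_k=1+\sum_{i=0}^k\alpha_i,\qquad u_k=\frac1{t_k}\Big(w-\sum_{i=0}^k\alpha_ie_i\Big).$$
The vector $u_k$ is the mean of $w,-e_0,\dots,-e_k$ with weights $1,\alpha_0,\dots,\alpha_k$. Thus there is $R>0$ with $\|u_k\|\le R$ and $\|e_k\|\le R$ for all $k$. Since $|\cdot|_L$ is a seminorm, (10) and (11) show that the numbers $s_k=R^{-2}(|u_k|_L^2+|e_k|_L^2)$ satisfy
$$\sum_k\alpha_ks_k<\infty.\tag{12}$$

By (1), $f'(y^k)-f'(z)=r+t_kLu_k+\alpha_kLe_k$. Consequently,
$$\delta\le D_f(z,y^k)+D_f(y^k,z)=\langle f'(y^k)-f'(z),e_k\rangle\le\frac\delta2+t_kR^2\omega_L(s_k)+\alpha_k|e_k|_L^2 .$$
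The last term tends to zero. So, with $c=\delta/(4R^2)$, there is $k_0$ such that
$$\omega_L(s_k)\ge c/t_k,\qquad\forall k\ge k_0.$$

Fix $s\in(0,1)$. If $k\ge k_0$ and $t_k<c/\omega_L(s)$, then $\omega_L(s_k)>\omega_L(s)$, and hence $s_k>s$. Since $t_k\to\infty$, it follows that
$$\sum_{k:\,s_k>s}\alpha_k\ \ge\ \frac c{\omega_L(s)}-t_{k_0}-\sup_k\alpha_k .$$
Integrate this inequality over $s\in(0,1)$. The left side has integral at most $\sum_k\alpha_ks_k$, and the right side has infinite integral by (4). This contradicts (12). Thus $\delta=0$.

By (5) and Fenchel's inequality, for every $h\in X$,
$$\langle f'(y^k)-f'(z),h\rangle\le D_f(z,y^k)+D_f(z+h,z).$$
Hence, for each $t>0$,
$$\limsup_{k\to\infty}\|f'(y^k)-f'(z)\|_*\le t^{-1}\sup_{\|h\|=t}D_f(z+h,z).$$
The right side tends to zero with $t$, by Fréchet differentiability. So $f'(y^k)\to f'(z)$, and the continuity of $f^{*\prime}$ gives $y^k\to z$. □

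**3.2** For inverse strongly monotone operators, suitable steps can be found without any quantitative information on $f$. In particular, the next result applies to every nonzero angle-bounded operator on every reflexive space.

**Corollary.** *Let $f$ satisfy Assumption 1, and let $L$ and $b$ be as in Subsection 2.2. Suppose that $L$ is $\beta$-inverse strongly monotone and satisfies (4). Let $\alpha_k$ be the first of the numbers $1,\frac12,\frac14,\dots$ for which*
$$D_f(y^k,y^{k+1})\le\tfrac12\beta\alpha_k\|Ay^k\|_*^2.$$
*Then (1) is well defined and converges in norm to $\Pi_S^f(y^0)$.*

**Proof:** By (9), if a trial step $\alpha$ is rejected at $y$, then $Ay\ne0$ and
$$\beta\|Ay\|_*<2\,\|y-f^{*\prime}(f'(y)-\alpha Ay)\|.\tag{13}$$
This is impossible for small $\alpha$, so the search ends. The accepted steps satisfy (8) with $\kappa=1/2$. If $\sum_k\alpha_k=\infty$, then Theorem 3.1 applies.

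Suppose that $\sum_k\alpha_k<\infty$. The iterates are bounded, as in the preceding proof. Hence $\{f'(y^k)\}$ converges, and $y^k\to z$ for some $z$ satisfying (6). For large $k$ the step $2\alpha_k$ was rejected. Passing to the limit in (13) gives $Az=0$. □

## 4 The Necessity of Osgood's Condition

**4.1** In this section we first prescribe an orbit and then find a function $f$ which generates it. Interpolation has been used in this way in, for instance, [21] and [7]. We need the Whitney extension theorem in Hilbert space. The following form is an immediate consequence of Wells' criterion.

**Proposition** (cf. [23], [1]). *Let $\Sigma$ be a subset of a Hilbert space $H$. Suppose that $h:\Sigma\to\mathbb R$ and $e:\Sigma\to H$ satisfy, for all $\xi,\zeta\in\Sigma$,*
$$\|e(\xi)-e(\zeta)\|\le M\|\xi-\zeta\|,\qquad|h(\xi)-h(\zeta)-\langle e(\zeta),\xi-\zeta\rangle|\le M\|\xi-\zeta\|^2 .$$
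*Then $h$ extends to a differentiable function on $H$ whose gradient is $5M$-Lipschitz and equals $e$ on $\Sigma$.*

**4.2** The orbit below is a wave packet which drifts towards frequency zero. Convergence of the Osgood integral is what makes its total dissipation finite.

**Theorem.** *Let $\omega:(0,1]\to(0,\infty)$ be concave and nondecreasing, with $\int_0^1ds/\omega(s)<\infty$, and let $\eta>0$. There exist a separable Hilbert space $H$, a strongly convex function $f$ on $H$ satisfying Assumption 1, and an inverse strongly monotone bounded linear operator $L$ on $H$ such that:*

(i) *$f'-I$ is $\eta$-Lipschitz, and $\omega_L\le\omega$ on $(0,1]$;*

(ii) *$A=L$ is inverse-monotone relative to $f$ with constant $1$, and the constant step $1$ is admissible;*

(iii) *for some $y^0$, the sequence (1) with $\alpha_k=1$ does not converge weakly.*

**Proof:** *The operator.* The function $\omega_1(s)=\frac12\min\{\omega(s),\sqrt s\}$ is concave and tends to $0$ at $0$, and $1/\omega_1$ is integrable. Near $0$ it has a convex increasing inverse $d$, which satisfies $d(\tau)\ge4\tau^2$. By Fubini's theorem,
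$$\int_0^{\tau_0}\frac{d(\tau)}{\tau^2}\,d\tau\le\int_0^1\frac{ds}{\omega_1(s)}<\infty\tag{14}$$
for small $\tau_0>0$. Since $d(\tau)/\tau$ is nondecreasing, it follows that $d(\tau)/\tau\to0$ as $\tau\to0$. Fix $\tau_0\le1$ such that $d(\tau)\le\tau/10$ on $(0,\tau_0]$.

Let $H=L^2((0,\tau_0);\mathbb C)\times\mathbb R$, regarded as a real Hilbert space. Put
$$L(u,r)=(\lambda u,0),\qquad\lambda(\tau)=1-e^{-i\tau}+d(\tau).$$
Then $\tau/2\le|\lambda|\le1.1\,\tau$ and $\operatorname{Re}\lambda\ge d\ge3|\lambda|^2$. So $L$ is $3$-inverse strongly monotone.

Let $u,v$ be the first components of a pair of vectors allowed in (3). The measure $\nu=\frac12(|u|^2+|v|^2)\,d\tau$ has mass at most $1$, and $\int d(\tau)\,\nu(d\tau)\le s$. By Jensen's inequality,
$$\int|\lambda||u||v|\,d\tau\le2\int\omega_1(d(\tau))\,\nu(d\tau)\le2\omega_1(s).$$
Thus $\omega_L\le\omega$ on $(0,1]$.

*The orbit.* Fix a real smooth function $\varphi$, supported in $[1,2]$, with $\int\varphi^2=1$. The positive constants $c,C$ below depend only on $\varphi$. Let $0<\varepsilon<1$ and $t_k=t_0+\varepsilon k$. By (14), we can take $t_0>2/\tau_0$ so large that
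$$d(\tau)\le\varepsilon\tau\quad(0<\tau\le2/t_0),\qquad\sum_kd(2/t_k)\le\varepsilon.\tag{15}$$
Indeed, the sum is at most $d(2/t_0)+2\varepsilon^{-1}\int_0^{2/t_0}\tau^{-2}d(\tau)\,d\tau$.

Put $u_k(\tau)=\sqrt{t_k}\,\varphi(t_k\tau)$. These functions have norm $1$, and $u_k,u_{k+1},u_{k+2}$ are supported in $[1/(2t_k),2/t_k]$. Differentiation with respect to the dilation parameter gives
$$\|u_{k+1}-u_k\|\le C\varepsilon/t_k,\qquad\|u_{k+2}-2u_{k+1}+u_k\|\le C\varepsilon^2/t_k^2.\tag{16}$$
Define
$$v_k=\lambda^{-1}\big[e^{-i\tau}(u_k-u_{k+1})-d(\tau)u_k\big],$$
$$\xi_k=(e^{-ik\tau}u_k,\,0),\qquad e_k=(e^{-ik\tau}v_k,\ \varepsilon\sin\log t_k),\qquad y^k=\xi_k+e_k.$$
Direct substitution shows that
$$\xi_{k+1}=\xi_k-Ly^k.\tag{17}$$
On the supports in question, $|\lambda|\ge1/(4t_k)$. So (15) and (16) give $\|v_k\|\le C\varepsilon$ and $\|v_{k+1}-v_k\|\le C\varepsilon/t_k$. Hence
$$\|e_k\|\le C\varepsilon,\qquad\|e_{k+1}-e_k\|\le C\varepsilon/t_k,\qquad\|\xi_{k+1}-\xi_k\|\le C/t_k.\tag{18}$$

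For $k<l$, put $\vartheta=(l-k)/t_k$ and $\rho=\min\{1,\vartheta\}$. Since $u_k$ and $u_l$ are real,
$$\|\xi_l-\xi_k\|^2\ge\int u_k(\tau)^2\sin^2((l-k)\tau)\,d\tau=\int\varphi(x)^2\sin^2(\vartheta x)\,dx\ge c\rho^2.\tag{19}$$
The last inequality holds because the integral is positive and continuous in $\vartheta>0$, is of order $\vartheta^2$ near $0$, and tends to $1/2$ at infinity. By (18),
$$\|e_l-e_k\|\le C\varepsilon\rho.\tag{20}$$

*The function.* Set $h_0=0$ and $h_{k+1}=h_k+\langle e_k,\xi_{k+1}-\xi_k\rangle$. Since $\|\xi_k\|=1$ for all $k$, (17) gives
$$h_{k+1}-h_k=\tfrac12\|\xi_{k+1}-\xi_k\|^2-\langle Ly^k,y^k\rangle .$$
Both terms on the right are bounded by $C\,d(2/t_k)$, because $d(\tau)\ge4\tau^2$ and the first component of $y^k$ is supported in $(0,2/t_k]$. By (15), $|h_k|\le C\varepsilon$ for all $k$. It follows that, for $k<l$,
$$|h_l-h_k-\langle e_k,\xi_l-\xi_k\rangle|=\Big|\sum_{i=k}^{l-1}\langle e_i-e_k,\xi_{i+1}-\xi_i\rangle\Big|\le C\varepsilon\rho^2 .$$
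For $\vartheta\le1$ we estimate the sum by (18). For $\vartheta>1$ we use the bounds on $h_k$, $h_l$ and $e_k$. By (18) and (20), the same estimate holds with $k$ and $l$ interchanged on the left side.

In view of (19) and (20), Proposition 4.1 provides a function $h$ on $H$ such that $h'(\xi_k)=e_k$ and $h'$ is $C\varepsilon$-Lipschitz. Take $\varepsilon$ so small that $C\varepsilon\le\frac12\min\{1,\eta\}$, and define $f$ by
$$f^*=\tfrac12\|\cdot\|^2+h.$$
Then $f'=(I+h')^{-1}$ is $2$-Lipschitz, so $f'-I=-h'\circ f'$ is $\eta$-Lipschitz. Also $f^{*\prime}$ is $\frac32$-Lipschitz, so $f$ is strongly convex with $\sigma=2/3$. Thus Assumption 1 holds, and (ii) follows from Proposition 2.3(i).

Finally, $f^{*\prime}(\xi_k)=y^k$, so (17) says that $\{y^k\}$ is generated by (1). Its last coordinate, $\varepsilon\sin\log t_k$, has no limit. □

**4.3** The two theorems identify the bounds on the asymmetry which guarantee convergence. The statement concerns classes of operators. We do not claim that each individual operator violating (4) has a divergent orbit.

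**Corollary.** *For a concave nondecreasing function $\omega:(0,1]\to(0,\infty)$, the following conditions are equivalent:*

(i) $\int_0^1ds/\omega(s)=\infty$;

(ii) *for all $X,f,L,b$ as in Section 2 with $\omega_L\le\omega$ on $(0,1]$, every sequence (1) with admissible nonsummable steps converges in norm;*

(iii) *every such sequence converges weakly.*

## 5 Divergence in Lebesgue Spaces

**5.1** The function $f$ in Theorem 4.2 was built around its orbit. We now fix $X=L^p[0,1]$ and $f=\frac12\|\cdot\|_p^2$, where $1<p<\infty$ and $p\ne2$, and we put $q=p/(p-1)$.

The example is a chain of oscillators $a_j$, each with slightly less than half the frequency of its predecessor. The norm of $L^q$ couples $a_j$ to $a_{j+1}$ through a damped variable $b_j$. The damping makes the transfer from $a_j$ to $a_{j+1}$ irreversible, while it consumes only the fraction $j^{-2}$ of the transferred energy. The underlying energy balance is that of the Manley–Rowe relations [17]. Chains of modes were used in [10] and [20] to move energy towards high frequencies. Here the energy moves towards frequency zero.

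Let $n$ be a large integer, to be fixed later. For $j\ge n$ define
$$\theta_n=2^{-n},\qquad\theta_{j+1}=\tfrac12(1-j^{-2})\,\theta_j,$$
$$\mu_j=\theta_j-2\theta_{j+1}=j^{-2}\theta_j,\qquad K_j=j^{-6}\theta_j,\qquad d_j=j^{-14}\theta_j .$$
Then $2^{-j-1}\le\theta_j\le2^{-j}$ and $K_j/3\le K_{j+1}\le K_j/2$.

Let $H$ be the real Hilbert space of square summable complex sequences $\xi=(a_j,b_j)_{j\ge n}$, with norm $|\xi|$. Put
$$T_j(\xi)=\operatorname{Re}\big(a_j\,\bar a_{j+1}^{\,2}\,\bar b_j\big).$$
Terms with index $n-1$ are understood to be zero.

**5.2** The coupling is obtained by perturbing the classical Gaussian embedding of $H$ into $L^q$.

**Lemma.** *Let $\pi(s)=8+8qs+q(q-2)s^2$ and*
$$P(\xi)=1+\sum_{j\ge n}j^{-3}\Big[q(q-2)T_j(\xi)+\pi(|a_j|^2)+\pi(|a_{j+1}|^2)+\pi(|b_j|^2)\Big].$$
*There is a linear isomorphic embedding $U:H\to L^q[0,1]$ such that $\|U\xi\|_q^q=P(\xi)$ whenever $|\xi|=1$.*

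**Proof:** Let $\gamma=(\gamma_j,\gamma_j')_{j\ge n}$ be complex random variables whose real and imaginary parts are independent standard Gaussians. Put
$$Z_\xi=\operatorname{Re}\sum_j(\bar a_j\gamma_j+\bar b_j\gamma_j'),\qquad\varrho=1+\sum_jj^{-3}\big[T_j(\gamma)+|\gamma_j|^4+|\gamma_{j+1}|^4+|\gamma_j'|^4\big].$$
Each bracket is nonnegative by the arithmetic-geometric mean inequality, and $\mathbb E\varrho<\infty$.

Let $|\xi|=1$, so that $Z=Z_\xi$ is a standard Gaussian. For a polynomial $R$ in finitely many coordinates,
$$\mathbb E\big[R(\gamma)e^{tZ-t^2/2}\big]=\mathbb ER(\gamma+t\xi).$$
The monic Hermite polynomials satisfy $\mathbb E[\mathrm{He}_l(Z)e^{tZ-t^2/2}]=t^l$. Therefore $\mathbb E[R(\gamma)\mid Z]$ is obtained from the polynomial $t\mapsto\mathbb ER(\gamma+t\xi)$ by replacing $t^l$ with $\mathrm{He}_l(Z)$.

By independence and $\mathbb E\gamma_j=\mathbb E\gamma_j^2=0$,
$$\mathbb ET_j(\gamma+t\xi)=t^4T_j(\xi),\qquad\mathbb E|\gamma_j+ta_j|^4=8+8t^2|a_j|^2+t^4|a_j|^4 .$$
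With $m_q=\mathbb E|Z|^q$, the recursion $m_{q+2}=(q+1)m_q$ gives
$$\mathbb E\big[|Z|^q\mathrm{He}_2(Z)\big]=q\,m_q,\qquad\mathbb E\big[|Z|^q\mathrm{He}_4(Z)\big]=q(q-2)\,m_q .$$
Hence $m_q^{-1}\mathbb E[|Z|^q\varrho]=P(\xi)$. On the unit sphere this quantity is bounded above, and it is at least $1$ because $\varrho\ge1$.

The measure $m_q^{-1}\varrho\,d\mathbb P$ is finite, separable and nonatomic. So its $L^q$ space is isometric to $L^q[0,1]$, and we take $U\xi=Z_\xi$. □

**5.3** The energies $|a_j|^2$ will be shown to obey the following system. The lemma says that almost all the energy travels along the entire chain.

**Lemma.** *Let $0<c<C$. There is $C_1$ such that the following holds for all sufficiently large $n$. Let $\alpha_k\in(0,1]$ and $\sum_k\alpha_k=\infty$. Let $E_n(0)=1$ and $E_j(0)=j^{-4}$ for $j>n$, and suppose that*
$$E_j(k+1)=E_j+\alpha_k\Big[\big(1-(j-1)^{-2}\big)Q_{j-1}-Q_j-D_jE_j\Big],\qquad Q_j=c_jE_jE_{j+1}^2.\tag{21}$$
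*Here the right sides are evaluated at time $k$, and the coefficients satisfy*
$$cK_j\le c_j(k)\le CK_j,\qquad0\le D_j(k)\le3d_j .$$
*Then all $E_j(k)$ are positive, $\sum_jE_j(k)$ is nonincreasing in $k$, and there are indices $k_n<k_{n+1}<\cdots$ with $E_j(k_j)\ge1-C_1/n$.*

**Proof:** All implied constants depend only on $c$ and $C$. We have
$$\frac{E_j(k+1)}{E_j(k)}-1=\alpha_k\Big[\big(1-(j-1)^{-2}\big)c_{j-1}E_{j-1}E_j-c_jE_{j+1}^2-D_j\Big].\tag{22}$$
As long as the energies are positive and their sum is at most $2$, the right side has modulus at most $1/2$, and summation of (21) shows that their sum does not increase. By induction this is so for every $k$. Moreover, $\sum_{i\le j}E_i$ decreases by at least $\alpha_kQ_j$ at step $k$. Hence
$$\sum_k\alpha_kQ_j(k)\le2.\tag{23}$$

Put $t(k)=\sum_{l<k}\alpha_l$. Call an index $i$ *dormant* at time $k$ if $\frac12i^{-4}\le E_i(k)\le2i^{-4}$. Starting with $k_n=0$, we construct the $k_j$ so that all $i>j$ are dormant up to and including time $k_j$, and
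$$t(k_{j+1})-t(k_j)=O(j^6/K_j),\qquad E_{j+1}(k_{j+1})\ge E_j(k_j)-O(j^{-2}).\tag{24}$$
The second relation implies the last assertion of the lemma.

Suppose that $k_n,\dots,k_j$ have been constructed. Then $E_j(k_j)\ge1/2$. Let $k'>k_j$ be the first time at which either $E_j\le j^{-2}$ or some $i\ge j+2$ is not dormant. For the moment we allow $k'=\infty$.

Let $k_j\le k<k'$ and consider (22) for the index $j+1$. In the bracket, the positive term is at least $\frac c2K_jj^{-2}E_{j+1}$, and the negative terms are $O(K_jj^{-8})$. Since $E_{j+1}(k_j)\ge\frac12(j+1)^{-4}$, induction on $k$ gives
$$E_{j+1}(k+1)\ge E_{j+1}(k)\Big(1+\frac c4\alpha_kK_jj^{-2}E_{j+1}(k)\Big).$$
At each such step, $1/E_{j+1}$ therefore decreases by at least $\frac c8\alpha_kK_jj^{-2}$, and $\log E_{j+1}$ increases by at least $\frac c8\alpha_kK_jj^{-2}E_{j+1}$. It follows that $k'$ is finite and
$$t(k')-t(k_j)=O(j^6/K_j),\qquad K_j\sum_{k_j\le k<k'}\alpha_kE_{j+1}(k)=O(j^2\log j).\tag{25}$$
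The durations of the earlier stages form a geometrically bounded sum, so also $t(k')=O(j^6/K_j)$.

Now let $i\ge j+2$ and $0\le k<k'$. By (22),
$$\Big|\log\frac{E_i(k+1)}{E_i(k)}\Big|=O\Big(\alpha_kK_i\big(i^{-4}E_{i-1}(k)+i^{-8}\big)\Big).$$
The index $i-1$ is dormant, except possibly when $i=j+2$ and $k\ge k_j$. In that case we use (25). Summation gives, for all $k\le k'$,
$$|\log(i^4E_i(k))|=O\big(K_jj^{-8}t(k')+j^{-2}\log j\big)=O(j^{-2}\log j).$$
For large $n$ this is less than $\log2$. So every $i\ge j+2$ is still dormant at time $k'$, and consequently $E_j(k')\le j^{-2}$. Put $k_{j+1}=k'$.

By (21), the sum $E_j+E_{j+1}$ loses at most $\alpha_k(j^{-2}Q_j+Q_{j+1}+6d_j)$ at step $k$. By (23) and (25), its total loss between $k_j$ and $k_{j+1}$ is at most
$$2j^{-2}+O(j^{-6}\log j)+O(j^{-2}).$$
Together with $E_j(k_{j+1})\le j^{-2}$, this proves (24). □

**5.4** We can now construct the operator. Neither the operator nor the initial point depends on the steps.

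**Theorem.** *Let $1<p<\infty$, $p\ne2$, $X=L^p[0,1]$, $f=\frac12\|\cdot\|_p^2$ and $\beta>0$. There are a $\beta$-inverse strongly monotone bounded linear operator $L:X\to X^*$ and a point $y^0\in X$ such that:*

(i) *$\omega_L(s)=O\big(s\log^{14}(1/s)\big)$ as $s\to0$;*

(ii) *for $A=L$ and any steps $\alpha_k\in(0,1]$ with $\sum_k\alpha_k=\infty$, the steps are admissible and the sequence (1) does not converge in norm.*

*If $p<2$ and $\beta\ge1/(p-1)$, then $L$ is inverse-monotone relative to $f$ with every constant $\alpha\in(0,1]$.*

**Proof:** All implied constants depend only on $p$.

*Reduction to $H$.* Let $U$ be given by Lemma 5.2 and put
$$\Phi(\xi)=f^*(U\xi)=\tfrac12|\xi|^2P(\xi/|\xi|)^{2/q}.$$
On the unit ball of $H$, the function $P-1$ and its first two derivatives are $O(n^{-2})$. Hence, for large $n$, we have $\|U\|\le2$, and $\Phi'$ is Lipschitz with constant $O(1)$. With $v=\xi/|\xi|$, differentiation gives
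$$\Phi'(\xi)=P(v)^{2/q}\xi+q^{-1}P(v)^{2/q-1}\big(|\xi|P'(v)-\langle P'(v),v\rangle\xi\big).$$
Thus the coordinates of $\Phi'(\xi)$ corresponding to $a_j$ and $b_j$ are, respectively,
$$\begin{aligned}&m\Big[(1+r_j)a_j+gj^{-3}a_{j+1}^2b_j+2g(j-1)^{-3}a_{j-1}\bar a_j\bar b_{j-1}\Big],\\&m\Big[(1+r_j')b_j+gj^{-3}a_j\bar a_{j+1}^{\,2}\Big].\end{aligned}\tag{26}$$
Here $m,g,r_j,r_j'$ are real numbers depending on $\xi$. The numbers $m$ and $g$ are the same for all coordinates, and
$$m=1+O(n^{-2}),\qquad g=\frac{q-2}{|\xi|^2}\big(1+O(n^{-2})\big),\qquad r_j,\,r_j'=O(j^{-3}).$$

Let $M:H\to H$ multiply $a_j$ by $\lambda_j=d_j+i\theta_j$ and $b_j$ by $\mu_j$. Define
$$L=UMU^*.$$
We have $\langle Mx,x\rangle\ge B_n|Mx|^2$ for all $x\in H$, where $B_n\to\infty$ as $n\to\infty$. So $L$ is $(B_n/4)$-inverse strongly monotone, and $B_n/4\ge\beta$ for large $n$.

Let $J$ be a positive integer. The multipliers of $M$ with $j\le J$ have modulus at most $2J^{14}$ times their real part, and the others have modulus at most $2^{-J}$. Hence $\omega_L(s)=O(J^{14}s+2^{-J})$. Taking $J=\lceil\log_2(1/s)\rceil$ proves (i).

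If $f'(y^0)=U\xi^0$, then $f'(y^k)=U\xi^k$ and $U^*y^k=\Phi'(\xi^k)$ for all $k$, where
$$\xi^{k+1}=\xi^k-\alpha_kM\Phi'(\xi^k).\tag{27}$$
Moreover,
$$D_f(y^k,y^{k+1})=D_\Phi(\xi^{k+1},\xi^k)=O\big(\alpha_k^2|M\Phi'(\xi^k)|^2\big)=O\big(B_n^{-1}\alpha_k|y^k|_L^2\big).$$
So the steps are admissible when $n$ is large.

*An invariant region.* Put $E_j=|a_j|^2$ and $F_j=a_j\bar a_{j+1}^{\,2}$. When no $a_j$ vanishes, define $z_j\in\mathbb C$ by
$$b_j=(q-2)j^{-3}F_jz_j .$$
Let $z_*=-(1+i)/2$. Choose $\xi^0$ with $a_n=1$, $a_j=j^{-2}$ for $j>n$, and $z_j=z_*$ for all $j$. We claim that every iterate satisfies
$$\Big|\sum_jE_j-1\Big|\le n^{-1/2},\qquad a_j\ne0\quad\text{and}\quad|z_j-z_*|\le\tfrac14\quad\text{for all }j.\tag{28}$$

Suppose that (28) holds at time $k$. Write $h=\alpha_km$ and mark the values at time $k+1$ by a plus sign. Since $b_j=O(j^{-3})$, we have $|\xi|^2=1+O(n^{-1/2})$, and so $g/(q-2)=1+O(n^{-1/2})$. By (26) and (27),
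$$a_j^+=a_j(1-h\lambda_jw_j),\tag{29}$$
where
$$w_j=1+r_j+g(q-2)\Big[j^{-6}z_jE_{j+1}^2+2(j-1)^{-6}\bar z_{j-1}E_{j-1}E_j\Big]=1+O(j^{-3}).$$
In particular, $a_j^+\ne0$. Since $\theta_j-2\theta_{j+1}=\mu_j$ and $\theta_j=O(j^{-3})$, (29) gives
$$F_j^+/F_j=1-ih\mu_j+O(h\theta_jj^{-3})=1-ih\mu_j+O(h\mu_j/j).$$
The equation for $b_j$ reads
$$\frac{F_j^+}{F_j}\,z_j^+=z_j-h\mu_j\Big[(1+r_j')z_j+\frac g{q-2}\Big].$$
Since $(1-i)z_*+1=0$, the last two formulas yield
$$z_j^+-z_*=\big(1-h\mu_j(1-i)\big)(z_j-z_*)+O(h\mu_jn^{-1/2}).$$
For large $n$, the first factor on the right has modulus at most $1-h\mu_j/2$, and the error term has modulus at most $h\mu_j/8$. Thus $|z_j^+-z_*|\le1/4$.

*The energies.* Still assuming (28) at time $k$, we obtain from (29)
$$E_j^+/E_j=1+2h\theta_j\operatorname{Im}w_j-2hd_j\operatorname{Re}w_j+h^2|\lambda_jw_j|^2 .$$
The number $r_j$ is real, and $2\theta_j=(1-(j-1)^{-2})\theta_{j-1}$. Hence this identity is exactly (21), with
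$$c_j=-2mg(q-2)K_j\operatorname{Im}z_j,\qquad D_j=2md_j\operatorname{Re}w_j-\alpha_km^2|\lambda_jw_j|^2 .$$
By (28), $-\operatorname{Im}z_j\in[\frac14,\frac34]$. Also $\theta_j^2/d_j\to0$. So, for large $n$,
$$\tfrac14(q-2)^2K_j\le c_j\le2(q-2)^2K_j,\qquad0\le D_j\le3d_j .$$
The lower bound on $c_j$ is positive because $p\ne2$.

Suppose that (28) fails for the first time at $k^*$. We have shown that only its first condition can fail, and that (21) holds for all $k<k^*$. Continue the system (21) beyond $k^*$ with any coefficients allowed in Lemma 5.3. That lemma gives
$$1-C_1/n\le\sum_jE_j(k^*)\le\sum_jE_j(0)\le1+n^{-3}.$$
For large $n$ this is a contradiction. Thus (28) and (21) hold at all times.

By Lemma 5.3, the coordinate $a_j$ of $\xi^{k_j}$ satisfies $|a_j|^2\ge1/2$ for every $j\ge n$. Hence $\{\xi^k\}$ does not converge in $H$. Since $U$ is an isomorphic embedding and $f'$ is norm continuous, $\{y^k\}$ does not converge in norm. This proves (ii).

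For $p<2$, the function $f$ is strongly convex with $\sigma=p-1$ (see [4]). The last assertion therefore follows from Proposition 2.3(i). □

**5.5** Among the reflexive spaces $L^p[0,1]$ with $f=\frac12\|\cdot\|_p^2$, the classical convergence theorem for inverse strongly monotone linear equations thus holds only for $p=2$. For the other values of $p$, and for admissible nonsummable steps, the bound $\omega_L(s)=O(s\log^a(1/s))$ guarantees norm convergence when $a\le1$ and does not guarantee it when $a\ge14$. We have not optimized the exponent $14$. We do not know whether (4) is also the exact threshold for this particular function $f$.
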